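# Sampling Gaps for Adaptive Submodular Maximization over Independence Systems Are Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling gap measures how much utility an optimal adaptive policy loses when it is confined to a random subset of the $n$ items, each present with probability at least $r$. Tang and Yuan proved that, over independence systems, this gap is $1/r$ for policywise submodular utilities. We determine its order for all adaptive submodular utilities. For nonnegative utilities it is $\Theta(\sqrt n/r)$, and $\Theta(\sqrt{n/r})$ under independent sampling. The lower bound uses coverage functions with binary states, and for monotone utilities we place the leading constant between $1/2$ and $1/\sqrt3$. If negative values are allowed, as in the theorem of Tang and Yuan, the gap is $\Theta(n/r)$, and $\Theta(n)$ under independent sampling, even with no constraint. The lower bounds persist when only polylogarithmically many items are discarded in expectation.

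## 1. Introduction

A standard way to make a learning algorithm cheaper is to run it on a random sample of the data. In adaptive problems such as active learning, discarding an item removes both its utility and the information that its state would have given about other items. This paper studies how costly the second loss can be.

Tang and Yuan (2022) define the *sampling gap* as the worst-case ratio between the optimum on the full ground set and the expected optimum on a sample. They prove that it is $1/r$ over independence systems when the utility is *policywise submodular*, meaning that observations never increase the gain of an optimal policy. Their theorem allows correlated sampling, non-monotone utilities and negative values. A one-item example shows that $1/r$ cannot be lowered, so the room for improvement lies in the hypothesis.

The usual hypothesis in this area is adaptive submodularity (Golovin and Krause 2011), which says that observations never increase the gain of a single item. All three applications treated by Tang and Yuan satisfy it. This leads to the following question:

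*How large is the sampling gap over independence systems when the utility is only assumed to be adaptive submodular?*

**Overview of Results.** We answer this question up to constant factors, uniformly for $\min\{r,1-r\}\ge(\ln n)^4/n$.

| Adaptive submodular utility | Arbitrary sampling | Independent sampling | Leading constant |
|---|---|---|---|
| Monotone, equal nonzero singleton gains | $\sqrt n/r$ | $\sqrt{n/r}$ | exactly $1/2$ |
| Monotone | $\sqrt n/r$ | $\sqrt{n/r}$ | in $[1/2,\,1/\sqrt3]$ |
| Nonnegative | $\sqrt n/r$ | $\sqrt{n/r}$ | in $[1/2,\,2\sqrt e]$ |
| Signed | $n/r$ | $n$ | in $[1/20,\,1]$ |

For example, discarding one percent of the items can leave only an $O(1/\sqrt n)$ fraction of a monotone utility, and an $O(1/n)$ fraction of a signed one. These losses apply to every policy, whatever its running time. The exact constants in the last three rows remain open.

## 2. Related Works

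The closest results are the $1/r$ bound of Tang and Yuan (2022) and an earlier bound of Fujii and Kashima (2016) under the stronger assumption of policy-adaptive submodularity. Fujii and Kashima also observe that their assumption differs from adaptive submodularity. We know of no earlier lower bound above $1/r$ for adaptive submodular utilities, and of no earlier upper bound sublinear in $n$ over general independence systems.

Asadpour and Nazerzadeh (2016) show that correlated states can create a linear adaptivity gap, using one item whose state points to a valuable item. Their example is not adaptive submodular, because reading the pointer increases a marginal utility. Our constructions use pointers that change no marginal utility at all. To hide them we use secret sharing (Shamir 1979). The constraint in our first construction, which commits a policy to one block of items, appears in the secretary lower bound of Babaioff et al. (2007).

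Our upper bounds build on two known ideas. The first is to sample a root-to-leaf path of the optimal policy, as Gupta et al. (2017) and Bradac et al. (2019) do for independent states. The second is the analysis of random greedy (Buchbinder et al. 2014), extended to adaptive problems by Gotovos et al. (2015) and Tang (2021). We note that de Azevedo and Hennebelle (2026) use the term "sampling gap" for a different quantity in influence maximization.

## 3. Preliminaries

We write $y^+=\max\{y,0\}$ and $S+v=S\cup\{v\}$. The letter $e$ always denotes Euler's number.

### 3.1. Independence System

An *independence system* on a set $V$ of $n$ items is a nonempty family $\mathcal I\subseteq2^V$ that is closed under taking subsets. Its members are called *feasible*.

### 3.2. Items and States

A random realization $\Phi:V\to O$, drawn from a known prior, gives each item a state in a finite set $O$. Its restriction to $S$ is $\Phi_S$. A *partial realization* $\psi$ gives states to a set $\mathrm{dom}(\psi)$ of items, and $\Phi\sim\psi$ is the event that $\Phi$ extends $\psi$. We only consider partial realizations of positive probability.

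### 3.3. Policies

A policy selects items one at a time, observes the state of each selected item, and may stop at any point. Its output $S$ earns the utility $f(S,\Phi)$, which we abbreviate to $f(S)$. For a fixed set $S$, let $F(S)=\mathbb E f(S)$. We assume throughout that $F(\emptyset)\ge0$. The marginal utility of an item is
$$\Delta(v\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)+v)-f(\mathrm{dom}(\psi))\mid\Phi\sim\psi\big].$$
For $R\subseteq V$, let $\mathrm{OPT}(R)$ be the largest expected utility of a policy that always outputs a feasible subset of $R$.

We use the following standard identity. Proofs omitted from the main text are in the Appendix.

**Lemma 1.** *Run two policies $\pi$ and $\pi'$, which may share random bits, on the same realization. Let $Y$ and $C$ be their respective outputs. For $v\in Y$, let $P_v$ be the set selected by $\pi$ before $v$. Then*
$$\mathbb E[f(C\cup Y)-f(C)]=\sum_{v\in V}\mathbb E\big[\mathbf 1\{v\in Y\}\,\Delta(v\mid\Phi_{C\cup P_v})\big].$$

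### 3.4. Adaptive Submodularity and Sampling Gap

**Definition 1** (Golovin and Krause 2011). A utility is *adaptive submodular* if $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')$ whenever $\psi'$ extends $\psi$ and $v\notin\mathrm{dom}(\psi')$.

We call a utility *nonnegative* if $f\ge0$, and *monotone* if in addition every $\Delta(v\mid\psi)$ is nonnegative. A *signed* utility need not satisfy either condition.

**Definition 2** (Sampling Gap). Let $T\subseteq V$ be a random set that is independent of $\Phi$. Under *arbitrary sampling*, we only require $\Pr[v\in T]\ge r$ for all $v$. Under *independent sampling*, items enter $T$ independently with probability $r$. Put
$$W=\mathrm{OPT}(V),\qquad A=\mathbb E[\mathrm{OPT}(T)].$$
The *sampling gap* of a class of utilities is the supremum of $W/A$ over all $n$-item instances in the class with $W>0$ and all admissible laws of $T$.

One parameter handles both sampling models:
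$$\kappa=\begin{cases}n/r&\text{for arbitrary sampling,}\\ n+1/r&\text{for independent sampling.}\end{cases}$$
All asymptotic statements are for $n\to\infty$, uniformly over the range
$$\min\{r,1-r\}\ge(\ln n)^4/n.\tag{1}$$
In this range $n+1/r=(1+o(1))n$.

For the upper bounds, fix a deterministic optimal policy $\pi^*$ on $V$. Let $X$ be its output and let $x_v=\Pr[v\in X]$. The *singleton gain* of $v$ is $m_v=\Delta(v\mid\emptyset)^+$ if $\{v\}\in\mathcal I$, and $m_v=0$ otherwise.

**Lemma 2.** $A\ge F(\emptyset)+\frac1\kappa\sum_v m_v$.

## 4. Sampling Gaps for a Nonnegative Adaptive Submodular Function

**Theorem 1.** *The sampling gap of nonnegative adaptive submodular utilities over independence systems is $\Theta(\sqrt{\kappa/r})$. For monotone adaptive submodular utilities it lies between*
$$\Big(\frac12-o(1)\Big)\sqrt{\kappa/r}\quad\text{and}\quad\Big(\frac1{\sqrt3}+o(1)\Big)\sqrt{\kappa/r}.$$
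*For those whose nonzero singleton gains are all equal, it is $(\frac12+o(1))\sqrt{\kappa/r}$.*

The theorem follows from Theorems 2, 3 and 4, proved in the next three subsections.

### 4.1. Upper Bound of $O(\sqrt{\kappa/r})$

We first show that if a few feasible sets contain most of what $\pi^*$ selects, then one of them supports a good policy.

**Lemma 3.** *Let $f$ be nonnegative and adaptive submodular. Let $S_1,\dots,S_N\in\mathcal I$, where $N\ge1$, and let $R$ be their union. Then*
$$\frac We\le\sum_{i=1}^N\mathrm{OPT}(S_i)+Z,\qquad\text{where } Z=\sum_{v\notin R}x_vm_v.$$

*Proof:* Removing duplicates does not increase any $\mathrm{OPT}(S_i)$, so assume that the sets are disjoint. Draw $u_1,\dots,u_n$ independently and uniformly from $V$. We run $N$ policies, each using only its own observations. In round $t$, policy $i$ selects $u_t$ if $u_t\in S_i$ and $u_t$ has positive marginal utility given that policy's observations.

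Let $C^i_t$ be the set held by policy $i$ after round $t$, and let $C_t=\bigcup_iC^i_t$. Put
$$G_t=\sum_i\mathbb Ef(C^i_t),\qquad H_t=\mathbb Ef(X\cup C_t).$$
Each policy is feasible, so $G_n\le\sum_i\mathrm{OPT}(S_i)$.

Add the disjoint sets $C^1_t,\dots,C^N_t$ one after another. By Lemma 1 and adaptive submodularity, the $i$-th set adds at most $\mathbb Ef(C^i_t)-F(\emptyset)$ in expectation. Since $F(\emptyset)\ge0$, this gives
$$\mathbb Ef(C_t)\le G_t.\tag{2}$$

We next bound $H_t$, following Tang (2021). Condition on $u_1,\dots,u_t$ and on $\psi=\Phi_{X\cup C_t}$. These determine the set $D$ of items that would be selected if drawn in round $t+1$. The conditional expected change of $f(X\cup C_t)$ in that round is
$$\frac1n\sum_{v\in D}\Delta(v\mid\psi)\ \ge\ \frac1n\,\mathbb E\big[f(\mathrm{dom}(\psi)\cup D)-f(\mathrm{dom}(\psi))\mid\Phi\sim\psi\big]\ \ge\ -\frac1n\,\mathbb E\big[f(\mathrm{dom}(\psi))\mid\Phi\sim\psi\big].$$
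The first inequality uses adaptive submodularity and the second uses nonnegativity. Hence
$$H_t\ge(1-1/n)^tW.\tag{3}$$

Now expand $H_t-\mathbb Ef(C_t)$ by Lemma 1. The term of an item $v\notin R$ is at most $x_vm_v$. The term of an item $v\in S_i$ is at most $\mathbb E[\Delta(v\mid\Phi_{C^i_t})^+]$, and these last quantities sum to $n(G_{t+1}-G_t)$. Together with (2), this yields
$$H_t\le G_t+Z+n(G_{t+1}-G_t).$$
By (3),
$$G_{t+1}+Z\ge\Big(1-\frac1n\Big)(G_t+Z)+\frac1n\Big(1-\frac1n\Big)^tW.$$
As $G_0+Z\ge0$, induction gives $G_t+Z\ge\frac tn(1-\frac1n)^{t-1}W$ for $t\ge1$. At $t=n$ this is at least $W/e$. $\Box$

**Theorem 2.** *If $f$ is nonnegative and adaptive submodular, then $W\le(2\sqrt{e\kappa/r}+e)A$ for every $r\in(0,1]$.*

*Proof:* Apply Lemma 3 to $S_i=X_i\cap T_i$, where the $X_i$ and $T_i$ are mutually independent copies of $X$ and $T$. Then $\mathbb E[\mathrm{OPT}(S_i)]\le A$. Moreover,
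$$x_v\Pr[v\notin R]\le x_v\exp(-rNx_v)\le\frac1{erN}.$$
By Lemma 2, $\mathbb EZ\le\kappa A/(erN)$. Thus $W\le(eN+\kappa/(rN))A$. Take $N=\lceil\sqrt{\kappa/(er)}\,\rceil$. $\Box$

### 4.2. A Sharper Upper Bound for a Monotone Function

In this subsection $f$ is monotone and adaptive submodular. Subtracting $F(\emptyset)$ from $f$ preserves all marginal utilities, and a bound $W-F(\emptyset)\le\gamma(A-F(\emptyset))$ with $\gamma\ge1$ implies $W\le\gamma A$. We will not use $f\ge0$, so we may assume $F(\emptyset)=0$.

Let $P_v$ be the set selected by $\pi^*$ before $v$. For a fixed set $U$, define
$$w^U_v=\mathbb E\big[\mathbf 1\{v\in X\}\,\Delta(v\mid\Phi_{U\cup P_v})\big],\qquad w^U(S)=\sum_{v\in S}w^U_v,\qquad w=w^\emptyset.$$
The weight $w^U_v$ is nonincreasing in $U$, vanishes when $v\in U$, and satisfies $0\le w^U_v\le x_vm_v$. By Lemma 1, $w(V)=W$.

**Lemma 4.** *The following hold for all fixed sets of items.*

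*(a) If $B\subseteq S$, then $w^B(S)\le F(S)-F(B)$.*

*(b) $w^U(R)\ge w(R)-F(U)$.*

*(c) If $\{a\}\in\mathcal I$, then $w(H)\le w^{\{a\}}(H)+m_a\Pr[X\cap H\ne\emptyset]$.*

The next lemma credits a random path of $\pi^*$ both with the gain of one item and with the weight of the remaining items. To avoid counting any utility twice, it uses (b) for the part of the path that other paths often meet, and (c) for the part that they rarely meet.

**Lemma 5.** *Let $c=1/4$ if all nonzero singleton gains are equal, and $c=1/3$ otherwise. Let $h(s)=\sqrt{cs}+2s^{1/4}$. Then $w(R)\le h(|R|)\,\mathrm{OPT}(R)$ for every nonempty $R\subseteq V$.*

*Proof:* Put $s=|R|$, $\alpha=\mathrm{OPT}(R)$ and $t=\lfloor s^{1/4}\rfloor$. Draw independent copies $S,S_0,S_1,\dots,S_t$ of $X\cap R$, and let $U=S_1\cup\dots\cup S_t$. Below, $F$ and the weights are evaluated at these sets as at fixed sets.

Each copy is a feasible subset of $R$, so its $F$-value is at most $\alpha$. Lemma 1 and adaptive submodularity show that $F$ is subadditive, and hence $F(U)\le t\alpha$. With empty maxima equal to zero, define
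$$M=\max_{v\in S}m_v,\qquad\lambda=\max_{v\in S\cap U}m_v,\qquad H=\{v\in S:m_v>\lambda\}.$$
Then $0\le\lambda\le M\le\alpha$.

Let $q=\Pr[S_0\cap H\ne\emptyset\mid S,U]$. Given $S$, the $t+1$ numbers $\max_{v\in S\cap S_i}m_v$ are independent and identically distributed. The event $S_0\cap H\neq\emptyset$ says that the one with index $0$ strictly exceeds all the others. Therefore $\mathbb Eq\le1/(t+1)$.

We claim that
$$w^U(S)\le\alpha-\lambda,\qquad w^U(H)\le\alpha-M+\alpha q.\tag{4}$$
For the first bound, let $B$ consist of one item of $S\cap U$ attaining $\lambda$, or let $B=\emptyset$ if $S\cap U=\emptyset$. By Lemma 4(a), $w^U(S)\le w^B(S)\le\alpha-\lambda$. The second bound is trivial if $S=\emptyset$. Otherwise let $a\in S$ attain $M$. Parts (c) and (a) of Lemma 4 give
$$w^U(H)\le w(H)\le w^{\{a\}}(S)+Mq\le\alpha-M+\alpha q.$$

It follows from (4) that
$$\sum_{v\in S}m_vw^U_v\ \le\ \lambda\,w^U(S)+(M-\lambda)\,w^U(H)\ \le\ \lambda(\alpha-\lambda)+(M-\lambda)(\alpha-M)+\alpha^2q.$$
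The first two terms on the right add up to the sum of the pairwise products of $\lambda$, $M-\lambda$ and $\alpha-M$. These three numbers sum to $\alpha$, so their pairwise products sum to at most $\alpha^2/3$. If all nonzero singleton gains are equal, then $\lambda\in\{0,M\}$. One of the three numbers then vanishes, and the bound improves to $\alpha^2/4$. In both cases,
$$\mathbb E\sum_{v\in S}m_vw^U_v\le\Big(c+\frac1{t+1}\Big)\alpha^2.\tag{5}$$

On the other hand, $S$ is independent of $U$, so
$$\mathbb E\Big[\sum_{v\in S}m_vw^U_v\,\Big|\,U\Big]=\sum_{v\in R}x_vm_vw^U_v\ \ge\ \sum_{v\in R}(w^U_v)^2\ \ge\ \frac{w^U(R)^2}{s}\ \ge\ \frac{\big((w(R)-t\alpha)^+\big)^2}{s}.\tag{6}$$
The last two steps use the Cauchy–Schwarz inequality and Lemma 4(b). Since $c\ge1/4$, we have $\sqrt{c+\delta}\le\sqrt c+\delta$ for $\delta\ge0$. Combining (5) and (6) gives
$$w(R)\le\Big(t+\sqrt{cs}+\frac{\sqrt s}{t+1}\Big)\alpha\le h(s)\,\alpha.\qquad\Box$$

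**Theorem 3.** *If $f$ is monotone and adaptive submodular, then $W\le h(r\kappa)A/r$ for every $r\in(0,1]$. In the range (1), this factor is $(\sqrt c+o(1))\sqrt{\kappa/r}$.*

*Proof:* In both sampling models, $\mathbb E[\,|T|\mid v\in T]\le r\kappa$. The function $1/h$ is decreasing and convex. Lemma 5 and Jensen's inequality give
$$A\ge\sum_vw_v\Pr[v\in T]\;\mathbb E\Big[\frac1{h(|T|)}\,\Big|\,v\in T\Big]\ge\frac{rW}{h(r\kappa)}.$$
Finally, $r\kappa\to\infty$ in the range (1). $\Box$

### 4.3. Lower Bound of $(\frac12-o(1))\sqrt{\kappa/r}$

Both of our lower bounds start from a utility whose next marginal gain is always known exactly. Extra information then has no effect on any marginal utility, although it can still improve a longer plan.

**Definition 3** (Predictable Instance). Consider an independence system $(V_0,\mathcal I_0)$, a random *secret* $\theta$ with finitely many values, and item states jointly distributed with $\theta$. For each $\theta$, let $g_\theta$ be a submodular set function on $V_0$ with $g_\theta(\emptyset)=0$. This instance is *predictable* if, for every $S\subseteq V_0$ and $v\in V_0\setminus S$, the number $g_\theta(S+v)-g_\theta(S)$ is determined by $\Phi_S$.

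For $R\subseteq V_0$, let $Q(R)$ be the largest expected value of $g_\theta$ obtained by a policy that outputs a feasible subset of $R$.

Given a predictable instance, we build its *locked version* on $n$ items as follows.

- Encode $\theta$ injectively as $(\theta_1,\dots,\theta_L)\in\Gamma^L$, where $\Gamma$ is a finite abelian group and $L\le\lceil\log_2n\rceil$.
- Add an array of *keys* with $L$ rows and $\ell=\lceil n/(\ln n)^2\rceil$ columns. There are $o(n)$ keys.
- Give the keys of row $i$ uniformly random states in $\Gamma$, subject to their sum being $\theta_i$. Given $\theta$, the rows are independent of each other and of $\Phi_{V_0}$.
- Pad the ground set to $n$ items with items of constant state.
- Set $f(S,\Phi)=g_\theta(S\cap V_0)$ and $\mathcal I=\{S:S\cap V_0\in\mathcal I_0\}$.

The utility is well defined because the keys determine $\theta$. On realizations of probability zero we use any fixed secret.

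**Lemma 6.** *Consider the locked version of a predictable instance with $g_\theta\le n$, and let $r$ satisfy (1).*

*(a) The utility $f$ is adaptive submodular. It is monotone if every $g_\theta$ is nondecreasing.*

*(b) $W=\mathbb E[\max_{S\in\mathcal I_0}g_\theta(S)]$.*

*(c) Under arbitrary sampling, some admissible law of $T$ gives $A\le(1+o(1))\,r\,Q(V_0)$.*

*(d) Under independent sampling, $A\le\mathbb E[Q(T\cap V_0)]+o(1)$.*

**Theorem 4.** *In both sampling models, there are monotone adaptive submodular instances with $W/A\ge(\frac12-o(1))\sqrt{\kappa/r}$. Their states are binary, their singleton gains lie in $\{0,1\}$, and their utility is a coverage function in every realization.*

*Proof:* Let $V_0$ consist of disjoint blocks $B_1,\dots,B_N$, each of size $b$. A set belongs to $\mathcal I_0$ if it lies within one block. The secret $\theta$ is uniform on $\{1,\dots,N\}$, and item $v$ has state $\mathbf 1\{v\in B_\theta\}$. Define
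$$g_\theta(S)=|S\cap B_\theta|+\big|\{j\ne\theta:S\cap B_j\ne\emptyset\}\big|.$$
This is a coverage function. The items of $B_\theta$ cover distinct points, while the items of any other block all cover one point that belongs to that block.

The instance is predictable. Indeed, let $v\in B_j\setminus S$. If $S$ misses $B_j$, the gain of $v$ is $1$. Otherwise its gain is $\mathbf 1\{\theta=j\}$, which is the state of every item in $S\cap B_j$.

Lock the instance with $\Gamma=\mathbb Z_2$ and $L=\lceil\log_2N\rceil$, and take $b=\lfloor(n-L\ell)/N\rfloor$. By Lemma 6, the utility is monotone and adaptive submodular, and $W=b$.

A policy confined to $V_0$ commits to a block before it observes anything. That block is $B_\theta$ with probability $1/N$, and otherwise the policy earns at most $1$. Hence
$$Q(R)\le1+\frac1N\max_j|R\cap B_j|.\tag{7}$$

For arbitrary sampling, take $N=\lceil\sqrt n\,\rceil$. Then $b=(1-o(1))\sqrt n$ and $b\le N$, so $Q(V_0)\le2$. Lemma 6(c) gives $W/A\ge(\frac12-o(1))\sqrt n/r$.

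For independent sampling, take $N=\lceil\sqrt{rn}\,\rceil$. Then $N\to\infty$, $b=(1-o(1))\sqrt{n/r}$ and $rb\le N$. Each $Y_j=|T\cap B_j|$ is binomial with mean at most $N$, so $\mathbb E\exp(\delta Y_j)\le\exp(N(\delta+\delta^2))$ for $0<\delta\le1$. With $\delta=N^{-1/2}$, Jensen's inequality gives
$$\mathbb E\max_jY_j\le\frac1\delta\ln\sum_j\mathbb E\exp(\delta Y_j)\le N+\sqrt N\,(1+\ln N).$$
By (7) and Lemma 6(d), $A\le2+o(1)$. Thus $W/A\ge(\frac12-o(1))\sqrt{n/r}$. $\Box$

*Remark:* Observing the keys changes no marginal utility. With $N=\lceil\sqrt n\,\rceil$, it nevertheless raises the optimal gain from $V_0$ from at most $2$ to about $\sqrt n$. This is the behavior that policywise submodularity excludes.

## 5. Sampling Gaps for a Signed Adaptive Submodular Function

The theorem of Tang and Yuan does not require a nonnegative utility. Under adaptive submodularity alone, dropping that requirement changes the exponent of $n$.

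**Theorem 5.** *For all sufficiently large $n$ and all $r$ in the range (1), the sampling gap of signed adaptive submodular utilities lies between $\kappa/20$ and $\kappa$. The lower bound holds with $\mathcal I=2^V$ and a utility that is submodular in every realization.*

### 5.1. Upper Bound of $\kappa$

Lemma 1 and adaptive submodularity give $W\le F(\emptyset)+\sum_vm_v$. Since $\kappa\ge1$ and $F(\emptyset)\ge0$, Lemma 2 bounds this by $\kappa A$. $\Box$

### 5.2. Lower Bound of $\kappa/20$

We give each item a hidden lifetime, and the item becomes harmful once the size of the selected set exceeds it. A constant fraction of the items never become harmful. The states reveal each lifetime only when it is about to matter, so a policy without the keys soon finds that it already holds a harmful item.

**The utility.** Let $V_0$ have $s=n-\ell$ items, and let $\mathcal I_0=2^{V_0}$. The secret $\theta=(\tau_v)_{v\in V_0}$ consists of independent lifetimes $\tau_v\in\{1,\dots,s-1\}\cup\{\infty\}$ with
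$$\Pr[\tau_v>j\mid\tau_v\ge j]=\exp\Big(-\frac2{j(j+1)}\Big),\qquad1\le j<s.\tag{8}$$
The exponents telescope, so $\Pr[\tau_v=\infty]\ge e^{-2}$. Let $D_j=\{v:\tau_v=j\}$, and define
$$g_\theta(S)=|S|-\sum_{u\in S}(|S|-\tau_u)^+.$$
If $|S|=j$ and $v\notin S$, then
$$g_\theta(S+v)-g_\theta(S)=1-\big|\{u\in S:\tau_u\le j\}\big|-(j+1-\tau_v)^+.\tag{9}$$
This expression is nonincreasing in $S$, so $g_\theta$ is submodular. It depends on $\theta$ only through $D_1,\dots,D_j$.

**The states.** We share each $D_i$ among the items with threshold $i$, using Shamir's scheme. Identify the subsets of $V_0$ with the elements of a field of size $2^s$, and give the items distinct nonzero field elements $z_v$. For $1\le i<s$, let $\rho_i$ be a uniformly random polynomial of degree less than $i$ with $\rho_i(0)=D_i$. These polynomials are independent given $\theta$. Set
$$\Phi(v)=\big(\rho_1(z_v),\dots,\rho_{s-1}(z_v)\big).$$

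Fix a set $S$ of size $j<s$. By interpolation, $\Phi_S$ determines $\rho_1,\dots,\rho_j$, and hence $D_1,\dots,D_j$. By (9), the instance is predictable.

For $i>j$, the values of $\rho_i$ at the $j$ points of $S$ are jointly uniform, whatever $D_i$ is. So the law of $\Phi_S$ given $\theta$ depends only on $D_1,\dots,D_j$. Bayes' rule gives the following property:

(P) Given $\Phi_S$ with $|S|=j<s$, the secret has its prior law conditioned on the revealed sets $D_1,\dots,D_j$.

**The value without keys.** We show that $Q(V_0)<2.6$. It suffices to consider a deterministic policy. Continue it past its stopping point in a fixed order, so that it lists all the items as $u_1,\dots,u_s$. Let $\mathcal E_j$ be the event that $\tau_{u_i}\ge j$ for all $i\le j$.

If the original policy outputs $S$, then
$$g_\theta(S)\le\min\Big\{|S|,\ \min_{u\in S}\tau_u\Big\}\le\sum_{j=1}^s\mathbf 1\{\mathcal E_j\}.\tag{10}$$
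The first inequality keeps only the penalty of a shortest-lived item. The second holds because $\mathcal E_j$ occurs for every $j$ up to the middle quantity.

Fix $j<s$. The first $j-1$ observations determine the items $u_1,\dots,u_j$ and the sets $D_1,\dots,D_{j-1}$. They therefore determine whether $\mathcal E_j$ occurs. Suppose that it does. By (P), the lifetimes of $u_1,\dots,u_j$ are conditionally independent, and each is conditioned only on being at least $j$. The event $\mathcal E_{j+1}$ is contained in $\mathcal E_j$ and requires all $j$ of these lifetimes to exceed $j$. By (8),
$$\Pr[\mathcal E_{j+1}]\le\exp\Big(-\frac2{j+1}\Big)\Pr[\mathcal E_j].$$
Consequently,
$$\Pr[\mathcal E_j]\le\exp\Big(-2\sum_{i=2}^j\frac1i\Big)\le\frac4{(j+1)^2}.$$
Taking expectations in (10) gives $Q(V_0)\le\sum_{j\ge1}4/(j+1)^2<2.6$.

**The gap.** Lock the instance with $L=1$ and a cyclic group large enough to encode $\theta$. By Lemma 6(a), the resulting utility is adaptive submodular, and $\mathcal I=2^V$. The set of items with infinite lifetime incurs no penalty, so Lemma 6(b) gives
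$$W\ge e^{-2}s=(e^{-2}-o(1))\,n.$$
Parts (c) and (d) give $A\le(2.6+o(1))\,r$ for arbitrary sampling and $A\le2.6+o(1)$ for independent sampling. Since $e^{-2}/2.6>0.052$, in both models $W/A\ge\kappa/20$ for large $n$. $\Box$

## Appendix

### A.1. Proof of Lemma 1

Fix the random bits, and run $\pi'$ followed by $\pi$, with $\pi$ ignoring the earlier observations. The combined procedure is a deterministic decision tree. If a node has accumulated the observations $\psi$, then the event of reaching it is exactly $\{\Phi\sim\psi\}$. The expected increment from selecting $v$ at that node is therefore $\Delta(v\mid\psi)$, which is zero if $v$ is already held. Sum over the nodes at which $\pi$ selects an item, and average over the random bits. $\Box$

### A.2. Proof of Lemma 2

By selecting at most one item, a policy on a nonempty $T$ earns at least $F(\emptyset)+\frac1{|T|}\sum_{v\in T}m_v$. Also $\mathrm{OPT}(\emptyset)=F(\emptyset)$. In expectation, the coefficient of $m_v$ is at least $r/n$.

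Under independent sampling, symmetry shows that this coefficient equals $\Pr[T\ne\emptyset]/n$. Since $(1-r)^n\le1/(1+rn)$, it is at least $1/(n+1/r)$. $\Box$

### A.3. Proof of Lemma 4

By Lemma 1, $w^U(V)=\mathbb Ef(X\cup U)-F(U)$. For $B\subseteq U$, monotonicity gives $\mathbb Ef(X\cup B)\le\mathbb Ef(X\cup U)$. Hence
$$\sum_{v\in V}\big(w^B_v-w^U_v\big)\le F(U)-F(B),$$
and every term on the left is nonnegative. For (a), take $U=S$ and keep the terms with $v\in S$, for which $w^S_v=0$. For (b), take $B=\emptyset$ and keep the terms with $v\in R$.

For (c), stop $\pi^*$ just before it first selects an item of $H$, and let $P$ be the output of this truncated policy. Apply Lemma 1 to $\pi^*$ and to its truncation, each with $C=\emptyset$ and with $C=\{a\}$. This gives
$$\begin{aligned}
&\sum_v\mathbb E\Big[\mathbf 1\{v\in X\setminus P\}\big(\Delta(v\mid\Phi_{P_v})-\Delta(v\mid\Phi_{P_v+a})\big)\Big]\\
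&\qquad=\mathbb E[f(X)-f(P)]-\mathbb E[f(X+a)-f(P+a)]\\
&\qquad=\mathbb E\big[\Delta(a\mid\Phi_P)-\Delta(a\mid\Phi_X)\big].
\end{aligned}$$
Every difference in the first line is nonnegative, and $X\cap H\subseteq X\setminus P$. So the first line is at least $w(H)-w^{\{a\}}(H)$. The difference in the last line is zero when $X\cap H=\emptyset$, because then $P=X$. Otherwise it is at most $m_a$. $\Box$

### A.4. Proof of Lemma 6

(a) Items outside $V_0$ always have marginal utility zero. Let $\psi'$ extend $\psi$, and let $v\in V_0\setminus\mathrm{dom}(\psi')$. Put $S=\mathrm{dom}(\psi)\cap V_0$ and $S'=\mathrm{dom}(\psi')\cap V_0$. Choose a secret $\theta$ that has positive probability given $\psi'$, and hence also given $\psi$. Predictability and submodularity give
$$\Delta(v\mid\psi)=g_\theta(S+v)-g_\theta(S)\ge g_\theta(S'+v)-g_\theta(S')=\Delta(v\mid\psi').$$
If every $g_\theta$ is nondecreasing, then these quantities and $f$ itself are nonnegative.

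(b) A policy can select all the keys, decode $\theta$, and then select a maximizer of $g_\theta$ in $\mathcal I_0$. No policy earns more in any realization.

For the remaining parts, suppose that $T$ misses at least one key in every row. The states of the keys in $T$ are then jointly uniform and independent of $(\theta,\Phi_{V_0})$. A policy can simulate them with its own random bits, so
$$\mathrm{OPT}(T)=Q(T\cap V_0).\tag{11}$$

(c) By (1), $(1-r)\ell\ge(\ln n)^2\ge1$, so $r\ell/(\ell-1)\le1$. With probability $r\ell/(\ell-1)$, let $T$ be $V$ with one uniformly random column of keys removed. Otherwise let $T=\emptyset$. Every item is present with probability at least $r$. By (11), $A=\frac{r\ell}{\ell-1}Q(V_0)$.

(d) The probability that some row lies entirely in $T$ is at most $Lr^\ell\le L\exp(-(\ln n)^2)=o(1/n)$. On that event $\mathrm{OPT}(T)\le n$, and otherwise (11) applies. $\Box$
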